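\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\NS}{\textnormal{\texttt{NoisySearch}}}

\title{The Gaussian Mechanism Is Universal\\ for Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
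\maketitle

\begin{abstract}
Private deep learning applies one primitive, the Gaussian mechanism, many times over. A central limit theorem shows that long compositions of other private steps also have nearly Gaussian privacy guarantees. It does not say which \emph{algorithms} can be assembled from Gaussian steps. We prove that every pure differentially private algorithm can be. An arbitrary $\ep$-differentially private algorithm is reproduced on every dataset, within total variation distance $\beta$, by adaptively chosen scalar Gaussian mechanisms whose composition is $\mu$-Gaussian differentially private with $\mu=O(\ep\sqrt{\log(1/\beta)})$. The bound does not depend on the size of the dataset or of the output space, and the factor $\sqrt{\log(1/\beta)}$ is necessary. For a composition of $T$ such algorithms, the cost is $O(\ep\sqrt T)$ at error $e^{-T}$, which is the order given by the central limit theorem. The Laplace mechanism is not universal in this sense: its worst-case overhead for $N$ outputs is $\Theta(\log\log N)$. As an application, we determine the optimal error of private selection from Gaussian queries and from Laplace queries, answering three questions of Leeman and Manurangsi.
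\end{abstract}

\section{Introduction}\label{sec:intro}

Models and statistics computed from personal records can reveal those records. Differential privacy (DP)~\cite{DMNS} limits this risk, and two decades of work have produced two rather different ways to achieve it. The first designs an output distribution for the task at hand and verifies its privacy directly. The exponential mechanism~\cite{MT} is the main example, and it underlies many optimal results in private learning. The second repeatedly computes a statistic of small sensitivity, adds Gaussian noise, and totals the cost with a composition theorem. This is how neural networks are trained privately~\cite{Abadi}.

The second approach has a very convenient theory. In the language of Gaussian differential privacy (GDP)~\cite{DRS}, each step has a parameter $\mu_t$, and the squares of these parameters add. A central limit theorem extends this rule to long compositions of non-Gaussian steps. Bu, Dong, Long, and Su~\cite{BDLS} used it to give a closed-form asymptotic guarantee for noisy stochastic gradient descent, and argued from it that GDP is the canonical privacy guarantee.

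The central limit theorem, however, looks at two neighboring datasets at a time. By Blackwell's theorem~\cite{Blackwell}, a GDP guarantee means that the two output distributions can be generated from one Gaussian observation, by a map that depends on the pair. An analyst does not know the pair, so this gives no way to run the algorithm. Indeed, it has not been known whether Gaussian steps can match the exponential mechanism up to a constant factor even for choosing the best of $N$ candidates~\cite{Steinke,LM}.

One would therefore like a statement about algorithms: a single sequence of Gaussian steps that reproduces a given private algorithm on all datasets, at a comparable cost. This paper proves such a statement for pure DP. It has three messages.

\begin{enumerate}
\item[] \textbf{Gaussian steps are universal.} Every $\ep$-DP algorithm can be simulated, up to any fixed error, by scalar Gaussian mechanisms with total GDP parameter $O(\min\{\ep,\sqrt\ep\})$. The simulation can be written as noisy gradient descent on a loss whose gradient has bounded sensitivity. See Section~\ref{sec:search}.

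\item[] \textbf{The price of the simulation is determined.} Reaching error $\beta$ costs a factor $\Theta(\sqrt{\log(1/\beta)})$ in the worst case, and this factor is amortized away in long compositions. Laplace steps cost a factor $\Theta(\log\log N)$ even at constant error. Thus the Laplace mechanism does not generate pure DP at constant overhead. See Section~\ref{sec:compare}.

\item[] \textbf{Optimal private selection.} Gaussian queries select among $N$ candidates with expected error $\Theta(\log N/\mu)$, and with error $\Theta(\log N\sqrt{\log(1/\beta)}/\mu)$ at confidence $1-\beta$. Laplace queries of total budget $\lambda$ have expected error $\Theta(\log N\log\log N/\lambda)$. See Section~\ref{sec:results}.
\end{enumerate}

The upper bounds hold for all privacy parameters. The lower bounds allow arbitrary vector-valued queries and are proved for small privacy parameters.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} presents the simulation and its limits. Section~\ref{sec:results} treats selection, and Section~\ref{sec:discussion} lists open problems. Proofs are in the appendices.

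\subsection{Related Work}\label{sec:related}

For a fixed pair of neighboring datasets, every DP algorithm is a post-processing of a form of randomized response~\cite{KOV}, and every GDP algorithm is a post-processing of a Gaussian mechanism~\cite{DRS}. These pairwise simulations are the basis of tight composition theorems.

The closest work to ours concerns selection. Steinke~\cite{Steinke} asked whether Gaussian answers to low-sensitivity queries can attain the error $O(\log N/\mu)$ of the exponential mechanism. He gave a binary search with error $O(\log^{3/2}N/\mu)$. Leeman and Manurangsi~\cite{LM} improved this to $O(\log N(\log\log N)^{11}/\mu)$. They asked whether the extra factor can be removed, what is possible with Laplace noise, and how to handle infinite candidate sets. We take from Steinke the query that compares the maxima of two sets of candidates. We take from Leeman and Manurangsi the observation that random subsampling creates a gap at the top, which makes such queries cheap. Neither work aims to reproduce a prescribed output distribution.

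To reproduce distributions, we use the Poisson functional representation of Li and El Gamal~\cite{LEG}. Liu, Chen, \"Ozg\"ur, and Li~\cite{PPR} observed that a randomized choice of Poisson point still has exactly the target law, and used this to compress private mechanisms. We show that the choice can be made with Gaussian queries of bounded total cost. Our search doubles the number of known bits at each stage, as in adaptive sparse recovery~\cite{IPW}. Our lower bound for Laplace noise bounds the geometric growth of information, in the spirit of~\cite{PW}.

Our queries are not sums over individuals. Stronger lower bounds for selection are known when the data are accessed through noisy aggregates~\cite{Asi} or in the shuffle and pan-private models~\cite{CU}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian and Laplace Protocols}

A dataset is a finite multiset of records. Two datasets are \emph{neighbors} if they differ by adding or removing one record. We write $P_S$ for the law of the output of an algorithm $M$ on $S$, and all output spaces are standard Borel. The algorithm is \emph{$\ep$-DP} if $P_S\le e^\ep P_{S'}$ for all neighbors $S,S'$. It is \emph{$\mu$-GDP} if, at every significance level, testing $P_S$ against $P_{S'}$ is at least as hard as testing $\cN(0,1)$ against $\cN(\mu,1)$. The $\ell_p$ sensitivity $\Delta_p(q)$ of a function $q$ is the supremum of $\|q(S)-q(S')\|_p$ over neighbors. Logarithms are natural, and $C,c$ denote positive universal constants that may change from line to line.

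\begin{definition}\label{def:protocol}
A \emph{Gaussian protocol} draws a public random seed and runs for a fixed finite number of rounds. In round $t$ it chooses a query $q_t$, a function from datasets to some $\R^{m_t}$, on the basis of the seed and the earlier answers. It receives $q_t(S)+\cN(0,I)$. Its output is a function of the seed and the answers. It has \emph{budget} $\mu$ if
\[
\sum_t\Delta_2(q_t)^2\le\mu^2
\]
for every seed and every sequence of answers. A \emph{Laplace protocol} with budget $\lambda$ is defined in the same way, with independent standard Laplace noise in each coordinate and $\sum_t\Delta_1(q_t)\le\lambda$. A protocol is \emph{scalar} if $m_t=1$ for all $t$.
\end{definition}

Adding noise of scale $\tau$ to $q$ is charged as the query $q/\tau$. A protocol that finishes early asks zero queries for the remaining rounds. By composition, a Gaussian protocol is $\mu$-GDP~\cite{DRS,ST} and a Laplace protocol is $\lambda$-DP, even when the seed and all answers are published. Scalar Gaussian protocols are the model of~\cite{Steinke,LM}, whose parameter is $\mu^2/2$.

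\begin{definition}
A protocol \emph{simulates $M$ with error $\beta$} if, for every dataset $S$, the law of its output is within total variation distance $\beta$ of $P_S$. This law includes the randomness of the seed.
\end{definition}

To keep the number of rounds finite, we assume that $M$ has an \emph{envelope}: a probability measure $\nu$ and a number $\Lambda<\infty$ with $P_S\le\Lambda\nu$ for all $S$. If there are $N$ outputs, take $\nu$ uniform and $\Lambda=N$. If $M$ is $\ep$-DP and datasets have at most $n$ records, take $\nu=P_\emptyset$ and $\Lambda=e^{\ep n}$, whatever the output space. Our Gaussian budgets do not depend on $\Lambda$.

\subsection{Pure Privacy as a Race}\label{sec:race}

Let $M$ be $\ep$-DP, and let $\rho_S$ be the density of $P_S$ with respect to $\nu$. The public seed will be a sequence of \emph{runners} $(\Gamma_i,y_i,u_i)$, $i\ge1$. The $\Gamma_i$ are the points of a unit-rate Poisson process on $(0,\infty)$. The \emph{labels} $y_i$ are drawn from $\nu$, and the \emph{addresses} $u_i$ are uniformly random infinite binary strings, all independently. On dataset $S$, runner $i$ finishes at time
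\[
t_i(S)=\Gamma_i/\rho_S(y_i)\in(0,\infty].
\]
For a finite binary string $w$, the \emph{cell} $w$ consists of the runners whose addresses begin with $w$. Its \emph{height} is
\[
h_w(S)=\max\{-\log t_i(S): i\text{ is in cell }w\}.
\]

\begin{lemma}\label{lem:race}
The densities can be chosen so that $\rho_S\le\Lambda$ and the following hold.
\begin{enumerate}
\item[(a)] Almost surely, every $h_w$ is finite and has sensitivity at most $\ep$.
\item[(b)] Fix $S$ and list the runners with finite times in order of finishing. Their times form a unit-rate Poisson process, their addresses are i.i.d.\ uniform, and their labels are i.i.d.\ with law $P_S$. These three sequences are independent.
\item[(c)] Fix $S$, $\ell\ge0$ and $\gamma>0$, and let $t_*$ be the winning time. The probability that another runner shares the first $\ell$ address bits of the winner and finishes before $e^\gamma t_*$ is at most $(e^\gamma-1)2^{-\ell}$.
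\end{enumerate}
\end{lemma}

Part (b) is the representation of~\cite{LEG}. It implies that \emph{any} rule that picks a finisher without looking at the labels produces a sample from $P_S$.

\section{Algorithms and Their Privacy Analyses}\label{sec:alg}

\subsection{NoisySearch and Noisy Gradient Descent}\label{sec:search}

We try to learn the address of the winner. Suppose that its first $\ell$ bits are known. Only a $2^{-\ell}$ fraction of the rivals remain, so by Lemma~\ref{lem:race}(c) the winner leads them by a height of order $\ell$. The next bit can then be read through noise of order $\ell$, with GDP parameter of order $\ep/\ell$. The squared budget for the whole address is of order
\[
\sum_{\ell\ge1}\ep^2/\ell^2=O(\ep^2),
\]
however many bits are needed.

To control errors, Algorithm~\ref{alg:search} reads the bits in blocks of doubling length and protects each block with a code. For each $b\ge1$, fix a map $c^{(b)}:\{0,1\}^b\to\{\pm1\}^{8b}$ whose values are at pairwise Hamming distance more than $2b$. A greedy choice works, since by Hoeffding's inequality a ball of radius $2b$ contains at most an $e^{-b}$ fraction of the cube. We write $\bar\ep=\max\{1,\ep\}$ and let $\clip_J$ denote projection onto an interval $J$. A maximum over the empty set is $-\infty$.

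\begin{algorithm}[htb]
\caption{\NS}\label{alg:search}
\begin{algorithmic}[0]
\State \textbf{Input:} Dataset $S$, an $\ep$-DP algorithm with envelope $(\nu,\Lambda)$, accuracy $\eta\in(0,1)$.
\State \textbf{Parameters:} $b_0=\lceil30\bar\ep\rceil$ and $\gamma_0=e^{-b_0/6}$; \ $b_r=2^{r-1}b_0$ and $\gamma_r=b_r/2$ for $r\ge1$;
\State \hspace{2.3cm} the least integer $R\ge0$ such that $B:=2^Rb_0\ge6\log(2\Lambda^2/\eta)$.
\State Draw the runners, and let $w$ be the empty string
\For{$r=0,\dots,R$}
\State Write $c$ for $c^{(b_r)}$, and let $z$ range over $\{0,1\}^{b_r}$
\For{$j=1,\dots,8b_r$}
\State $d_j\gets\max\{h_{wz}(S):c_j(z)=1\}-\max\{h_{wz}(S):c_j(z)=-1\}$
\State $Y_j\gets\clip_{[-1,1]}(d_j/\gamma_r)+\cN(0,1/4)$ \Comment{Gaussian mechanism}
\EndFor
\State Append to $w$ a block $z$ that maximizes $\langle c(z),Y\rangle$ \Comment{Decode}
\EndFor
\If{$\clip_{[-B/4,\,0]}(h_w(S))+\cN(0,B/100)<-B/8$} \Comment{Gaussian mechanism}
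\State \textbf{Output} $\bot$
\Else
\State \textbf{Output} the label of the runner in cell $w$ with the smallest $\Gamma_i$
\EndIf
\end{algorithmic}
\end{algorithm}

The final string $w$ has length $B$. The last line uses only $w$ and the public seed.

\begin{proposition}\label{prop:search}
\NS{} is a scalar Gaussian protocol with $8B+1$ queries and squared budget at most $C\min\{\ep,\ep^2\}$. There is a number $\kappa\le e^{-3\bar\ep}$, independent of $S$, such that its output is within total variation distance $\eta$ of
\[
(1-\kappa)P_S+\kappa\,\delta_\bot .
\]
This conclusion about the output remains true if the Gaussian variances are reduced. It also remains true if every noise variable is replaced by Laplace noise of scale $1/4$, which gives a Laplace protocol with budget at most $C\ep(R+1)$.
\end{proposition}

The Gaussian budget does not depend on $\eta$. In effect, \NS{} either reports a failure or returns an exact sample, and the probability of failure does not depend on the data. Restarting after each failure gives our main result.

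\begin{theorem}[Universality]\label{thm:main}
Let $M$ be an adaptive composition of $T\ge1$ algorithms. Suppose that, given the earlier outputs, each is $\ep$-DP and has an envelope with constant $\Lambda$. For every $\beta\in(0,1)$, there is a scalar Gaussian protocol that simulates $M$ with error $\beta$ and has budget $\mu$ with
\begin{equation}\label{eq:main}
\mu^2\le C\Big(T\min\{\ep,\ep^2\}+\min\{1,\ep^2\}\log\frac2\beta\Big).
\end{equation}
In particular, a single $\ep$-DP algorithm is simulated with budget $C\ep\sqrt{\log(2/\beta)}$.
\end{theorem}

The first term in~\eqref{eq:main} has the order of the privacy cost of $M$ itself in the worst case. Comparing Kullback--Leibler divergences shows that $T$ rounds of randomized response can be $\mu$-GDP only if $\mu^2\ge2T\ep\tanh(\ep/2)$. Taking $\beta=e^{-T}$ gives budget $O(\ep\sqrt T)$, while the central limit theorem assigns the parameter $\ep\sqrt T$ to such a composition~\cite{DRS}. Up to a constant factor, the Gaussian limit is therefore realized by actual Gaussian mechanisms, simultaneously for all datasets.

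The protocol can be put in the form of a training procedure. For $T'$ full-batch steps with noise scale $\sigma$, the closed-form parameter of~\cite{BDLS} is $\mu_{\mathtt{CLT}}=\sqrt{T'(e^{1/\sigma^2}-1)}$.

\begin{corollary}\label{cor:gd}
Let $M$ be $\ep$-DP with an envelope, and let $\beta\in(0,1)$. For every sufficiently large $\sigma$, there are a number of steps $T'$, a starting point $\theta_0\in\R$, and a publicly drawn random loss $L(\theta;S)$ with the following properties. The loss is continuous and piecewise quadratic in $\theta$, and its right derivative $L'(\theta;\cdot)$ has sensitivity at most $1$ for every $\theta$. For the iteration
\[
\theta_{t+1}=\theta_t-L'(\theta_t;S)+\cN(0,\sigma^2),
\]
a public function of $\theta_{T'}$ simulates $M$ with error $\beta$, and $\mu_{\mathtt{CLT}}\le C\ep\sqrt{\log(2/\beta)}$.
\end{corollary}

This loss is not a sum over records. It stores the state of the protocol in the parameter, a device also used in counterexamples on last-iterate privacy~\cite{Last}.

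\subsection{Optimality and Comparison with the Laplace Mechanism}\label{sec:compare}

The factor $\sqrt{\log(1/\beta)}$ comes from restarting, and one might expect to avoid it by a better construction. This is impossible.

\begin{theorem}[The price of accuracy]\label{thm:lower}
Let $\beta\le2^{-17}$ and $\ep\le\beta^2$. There is an $\ep$-DP algorithm with fewer than $2/\beta$ outputs such that every Gaussian protocol that simulates it with error $\beta$ has budget at least $c\,\ep\sqrt{\log(1/\beta)}$.
\end{theorem}

In particular, no universal constant $C$ allows exact simulation with budget $C\ep$.

With Laplace noise, the costs of the steps add without being squared. The convergent series $\sum_\ell\ell^{-2}$ becomes the harmonic sum over $\ell\le\log N$. The next theorem shows that every Laplace protocol suffers this loss.

\begin{theorem}[Laplace steps]\label{thm:laplace}
Every $\ep$-DP algorithm with $N\ge16$ outputs is simulated with error $1/10$ by a scalar Laplace protocol with budget $C\ep\log\log N$. Conversely, let $N$ be a sufficiently large power of two and let $\ep\le N^{-2}$. For some $\ep$-DP algorithm with $N$ outputs, every Laplace protocol that simulates it with error $1/10$ has budget at least $c\,\ep\log\log N$.
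\end{theorem}

Both lower bounds are attained by the exponential mechanism, and follow from the results of the next section.

\section{Results for Private Selection}\label{sec:results}

In the selection problem, we are given $N\ge2$ scores $v_1(S),\dots,v_N(S)$, each of sensitivity at most $1$. The \emph{regret} of a candidate $y$ is $\max_{y'}v_{y'}(S)-v_y(S)$. The exponential mechanism picks $y$ with probability proportional to $e^{\ep v_y(S)/2}$. It is $\ep$-DP, and with probability at least $1-\beta$ its regret is at most~\cite{MT}
\begin{equation}\label{eq:em}
\frac2\ep\log\frac N\beta .
\end{equation}
Table~\ref{tab:selection} summarizes what noise addition can achieve.

\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
\toprule
Setting & Earlier upper bound & This paper\\
\midrule
Gaussian, in expectation & $O(\log N\,(\log\log N)^{11})$ \cite{LM} & $\Theta(\log N)$\\[2pt]
Gaussian, confidence $1-\beta$ & $O\big(\log N\,(\log\log N)^{10}\log\frac{\log N}{\beta}\big)$ \cite{LM} & $\Theta\big(\log N\sqrt{\log(1/\beta)}\big)$\\[2pt]
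Laplace, in expectation & $O(\log^2N)$ \cite{Steinke} & $\Theta(\log N\log\log N)$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret multiplied by the budget. The ranges of the lower bounds are given in Theorems~\ref{thm:selG} and~\ref{thm:selL}.}
\label{tab:selection}
\end{table}

All our lower bounds use one problem, which we call \emph{parity selection}. Here $N=2^k$, a record is a pair $(x,l)\in\{0,1\}^k\times\{\pm1\}$, and the score of $y\in\{0,1\}^k$ is
\[
v_y(S)=\sum_{(x,l)\in S}l\,(-1)^{x\cdot y}.
\]

\subsection{The GDP Perspective}

\begin{theorem}\label{thm:selG}
\begin{enumerate}
\item[(a)] For every selection problem and every $\mu>0$, some scalar Gaussian protocol with budget $\mu$ has expected regret at most $C\log N/\mu$. For every $\beta\le1/2$, some such protocol has regret at most $C\log N\sqrt{\log(1/\beta)}/\mu$ with probability at least $1-\beta$.
\item[(b)] Let $\beta\le2^{-16}$ and $\mu\le1/(30N)$. For every Gaussian protocol for parity selection with budget $\mu$, there is a dataset on which the regret exceeds $\log N\sqrt{\log(1/\beta)}/(28\mu)$ with probability greater than $\beta$.
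\end{enumerate}
\end{theorem}

Steinke's question thus has two answers. In expectation, Gaussian queries match the exponential mechanism. At confidence $1-1/N$ they do not: the exponential mechanism still has regret $O(\log N/\mu)$, while the best Gaussian protocol has regret of order $\log^{3/2}N/\mu$. For infinite candidate sets, Theorem~\ref{thm:main} applies directly to the exponential mechanism on datasets of bounded size, and transfers its guarantees with an additional failure probability $\beta$.

The idea behind (b) is as follows. We build a random dataset whose scores are essentially independent Laplace variables of scale $s$, so that the best score is about $s\log N$. Nevertheless, every query of unit sensitivity, in any dimension, has total variance $O(s^2)$. It follows that, with probability $\exp(-O(1+s^2\mu^2))$, the protocol behaves as though its answers did not depend on the data.

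\subsection{The Pure DP Perspective}

\begin{theorem}\label{thm:selL}
\begin{enumerate}
\item[(a)] For every selection problem with $N\ge16$ and every $\lambda>0$, some scalar Laplace protocol with budget $\lambda$ has expected regret at most $C\log N\log\log N/\lambda$.
\item[(b)] Let $N$ be sufficiently large and $\lambda\le1/(30N)$. For every Laplace protocol for parity selection with budget $\lambda$, there is a dataset on which the regret exceeds $\log N\log\log N/(48\lambda)$ with probability greater than $1/2$.
\end{enumerate}
\end{theorem}

The restriction to small budgets in Theorems~\ref{thm:selG}(b) and~\ref{thm:selL}(b) is used only to round a real vector to a dataset. It can be dropped for protocols that work for all real score vectors and charge each query by its Lipschitz constant in the $\ell_\infty$ norm of the scores, as do the algorithms of~\cite{Steinke,LM}. Running such a protocol on the scores $\alpha v$ multiplies its budget by $\alpha$ and its regret bound by $1/\alpha$, and $\alpha$ may be taken arbitrarily small.

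\section{Discussion}\label{sec:discussion}

We have shown that the Gaussian mechanism and the square-sum composition rule generate all of pure differential privacy, up to a constant factor in the budget and a small simulation error. Every accuracy guarantee that holds with constant confidence under pure DP therefore carries over to adaptive Gaussian noise addition. The square-sum rule is essential, since the corresponding statement for Laplace noise and additive composition is false.

Several questions remain. Our constants are large, and we make no claim of computational efficiency; it would be useful to know which efficient private algorithms have efficient Gaussian simulations. It is also natural to ask for the best constant in front of $\ep\sqrt T$ for long compositions, and in particular whether it equals the constant $1$ of the central limit theorem. Finally, our lower bounds for unrestricted queries need $\ep$ to be small. When $\ep$ is of order one, a protocol might exploit the discreteness of datasets, and we do not know whether exact simulation at constant overhead is possible there.

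{\small
\begin{thebibliography}{99}
\bibitem{Abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1, 1994.
\bibitem{Asi} H.~Asi, V.~Feldman, J.~Nelson, H.~L. Nguyen, K.~Talwar, and S.~Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
\bibitem{Blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
\bibitem{BL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probability Theory and Related Fields}, 107, 1997.
\bibitem{BDLS} Z.~Bu, J.~Dong, Q.~Long, and W.~J. Su. Deep learning with Gaussian differential privacy. \emph{Harvard Data Science Review}, 2020. arXiv:1911.11607.
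\bibitem{CU} A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.
\bibitem{DRS} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84, 2022.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{IPW} P.~Indyk, E.~Price, and D.~P. Woodruff. On the power of adaptivity in sparse recovery. In \emph{FOCS}, 2011.
\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.
\bibitem{LM} E.~Leeman and P.~Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.
\bibitem{LEG} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64, 2018.
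\bibitem{PPR} Y.~Liu, W.-N. Chen, A.~\"Ozg\"ur, and C.~T. Li. Universal exact compression of differentially private mechanisms. In \emph{NeurIPS}, 2024.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{PW} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.
\bibitem{ST} A.~Smith and A.~Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
\bibitem{Steinke} T.~Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, May 2025.
\bibitem{Last} T.~Steinke, M.~Nasr, A.~Ganesh, B.~Balle, C.~A. Choquette-Choo, M.~Jagielski, J.~Hayes, A.~Thakurta, A.~Smith, and A.~Terzis. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. In \emph{ICLR}, 2025.
\end{thebibliography}
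}

\appendix

\section{Omitted Details in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
Take a refining sequence of finite partitions that generates the $\sigma$-field of the output space, and let $A_k(y)$ be the part of the $k$th partition that contains $y$. With the convention $0/0=0$, set
\[
\rho_S(y)=\limsup_{k\to\infty}\frac{P_S(A_k(y))}{\nu(A_k(y))}.
\]
By martingale convergence, this is a density of $P_S$. The inequalities $\rho_S\le\Lambda$ and $\rho_S\le e^\ep\rho_{S'}$ hold at \emph{every} $y$, for all neighbors $S,S'$. Any two datasets are joined by a chain of neighbors, so the set $\{\rho_S>0\}$ does not depend on $S$. It has positive $\nu$-measure.

(a) Almost surely, $\Gamma_i\to\infty$ and every cell contains a runner whose label lies in this set. Since $t_i(S)\ge\Gamma_i/\Lambda$, the maximum defining $h_w(S)$ is then finite and attained for every $S$. It is a maximum of functions $\log\rho_S(y_i)-\log\Gamma_i$ of sensitivity at most $\ep$, so it has sensitivity at most $\ep$. We remove the exceptional null set from the space of seeds.

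(b) The runners form a Poisson process with intensity $d\Gamma\,\nu(dy)\,du$. By the mapping theorem, the triples $(t_i(S),y_i,u_i)$ with finite time form a Poisson process with intensity $\rho_S(y)\,dt\,\nu(dy)\,du=dt\,P_S(dy)\,du$. This is a unit-rate process with independent marks.

(c) Given the time and address of the winner, the number of such rivals is Poisson with mean $(e^\gamma-1)t_*2^{-\ell}$. Now use $\E t_*=1$ and Markov's inequality.
\end{proof}

\section{Omitted Details in Section~\ref{sec:alg}}

\subsection{Analysis of Algorithm~\ref{alg:search}}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
\emph{Budget.} Since $b_0+\dots+b_R=B$, there are $8B+1$ queries. By Lemma~\ref{lem:race}(a), either $d_j$ has sensitivity at most $2\ep$, or it is identically $+\infty$ or $-\infty$. After scaling and clipping, a query of stage $r$ has sensitivity at most $2\min\{1,\ep/\gamma_r\}$. The last query has sensitivity at most $\ep$. These bounds hold for every $w$, whether or not the earlier stages succeeded. The squared Gaussian budget is therefore at most
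\[
128\,b_0\min\{1,\ep/\gamma_0\}^2+\sum_{r\ge1}\frac{512\,\ep^2}{b_r}+\frac{100\,\ep^2}{B}
\le128\,b_0\min\{1,\ep/\gamma_0\}^2+\frac{1124\,\ep^2}{b_0}.
\]
If $\ep\le1$, then $b_0=30$ and $\gamma_0=e^{-5}$, and this is $O(\ep^2)$. If $\ep>1$, then $30\ep\le b_0\le31\ep$, and it is $O(\ep)$. With Laplace noise of scale $1/4$, the budget is at most
\[
64\,b_0\min\{1,\ep/\gamma_0\}+128\,\ep R+4\ep\le C\ep(R+1).
\]

\emph{Noise.} For all the choices of noise in the statement, the variables are independent and symmetric. Each noise variable $\xi_j$ in the stages satisfies $\E e^{2\xi_j}\le e^{1/2}$; in the Laplace case the expectation is $4/3$. The noise $\xi$ in the last query satisfies
\begin{equation}\label{eq:check}
\PP(\xi\ge B/16)\le e^{-B/6},
\end{equation}
since this probability is at most $e^{-100B/512}$ in the Gaussian case and at most $e^{-B/4}$ in the Laplace case. We use nothing else about the noise.

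\emph{An ideal output.} Fix $S$, and let $i^\star$ be the runner with the smallest \emph{time} $t_i(S)$ in the final cell $w$. Define the ideal output to be $\bot$ if the algorithm outputs $\bot$, and $y_{i^\star}$ otherwise. The heights are functions of the ordered times and their addresses. Hence the decision to output $\bot$ and the finishing position of $i^\star$ are functions of the times, the addresses, and the noise. By Lemma~\ref{lem:race}(b), they are independent of the ordered labels, and their law does not depend on $S$. The ideal output therefore has law exactly $(1-\kappa)P_S+\kappa\delta_\bot$, where $\kappa$ does not depend on $S$.

\emph{The probability of $\bot$.} Let $\ell_r$ be the length of $w$ at the start of stage $r$, so that $\ell_0=0$ and $\ell_r=b_r$ for $r\ge1$. Let $E_r$ be the event in Lemma~\ref{lem:race}(c) with $\ell=\ell_r$ and $\gamma=\gamma_r$. Then
\[
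\PP(E_0)\le2\gamma_0,\qquad \PP(E_r)\le e^{b_r/2}2^{-b_r}\le e^{-b_r/6}\quad(r\ge1).
\]
Suppose that $E_r$ does not occur and that, at the start of stage $r$, the string $w$ is a prefix of the address of the winner. Let $z^\star$ be the next block of that address. Then $h_{wz^\star}\ge h_{wz}+\gamma_r$ for all $z\ne z^\star$, so $Y_j=c_j(z^\star)+\xi_j$ for every $j$.

Consider a codeword $c(z)$ that differs from $c(z^\star)$ on a set $D$, where $|D|>2b_r$. We have $\langle c(z),Y\rangle\ge\langle c(z^\star),Y\rangle$ only if $-\sum_{j\in D}c_j(z^\star)\xi_j\ge|D|$. By the Chernoff bound, this has probability at most $e^{-2|D|+|D|/2}\le e^{-3b_r}$. A union bound over $z$ shows that the stage decodes incorrectly with probability at most $e^{-2b_r}$.

If every stage is correct, then $h_w=-\log t_*$. The algorithm then outputs $\bot$ only if $t_*>e^{B/16}$ or $\xi<-B/16$. The first event has probability $\exp(-e^{B/16})\le e^{-B/6}$, because $e^{B/16}\ge eB/16\ge B/6$. The second is bounded by~\eqref{eq:check}. Since $\gamma_0=e^{-b_0/6}\le e^{-5\bar\ep}$,
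\[
\kappa\le2\gamma_0+\sum_{r\ge1}e^{-b_r/6}+\sum_{r\ge0}e^{-2b_r}+2e^{-B/6}\le6\gamma_0\le e^{-3\bar\ep}.
\]

\emph{The actual output.} By~\eqref{eq:check}, the probability that $h_w<-3B/16$ and the algorithm does not output $\bot$ is at most $e^{-B/6}$. If $h_w\ge-3B/16$, then
\[
\Gamma_{i^\star}\le\Lambda\,t_{i^\star}(S)\le\Lambda e^{3B/16}.
\]
In that case the algorithm can pick a runner other than $i^\star$ only if two runners with $\Gamma_i\le\Lambda e^{3B/16}$ share their first $B$ address bits. The expected number of such pairs, over all cells, is $\frac12\Lambda^2e^{3B/8}2^{-B}\le\Lambda^2e^{-B/6}$. So the actual and ideal outputs differ with probability at most $2\Lambda^2e^{-B/6}\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gd}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $F=T+\lceil\log(2/\beta)/\bar\ep\rceil$, $K=T+F$, and $\eta=\beta/(2K)$. Simulate the $T$ algorithms in order. For each one, given the outputs produced so far, run \NS{} with fresh runners until it returns a label. If $K$ runs in total do not suffice, stop and output anything.

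Since $K\le3T+\log(2/\beta)/\bar\ep$ and $\min\{\ep,\ep^2\}/\bar\ep=\min\{1,\ep^2\}$, Proposition~\ref{prop:search} gives~\eqref{eq:main}.

Replacing each run by an exact draw from $(1-\kappa)P_S+\kappa\delta_\bot$, where $P_S$ is the law of the current algorithm, changes the output by at most $K\eta=\beta/2$ in total variation. With exact draws and no limit on the number of runs, the output has exactly the law of $M(S)$. The limit matters only if at least $F$ of the first $K$ runs return $\bot$. As $K\le2F$, this has probability at most
\[
2^Ke^{-3\bar\ep F}\le4^Fe^{-3\bar\ep F}\le e^{-\bar\ep F}\le\beta/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Start from the protocol above with $T=1$ and error $\beta/2$. Let $\mu$ be its budget and $Q$ its number of queries. We first equalize the noise, as in~\cite[Lemma 14]{LM}. Suppose a query $q$ has sensitivity bound $\Delta$ and noise variance $\tau^2$. Ask $q/\Delta$ a total of $\lceil\sigma^2\Delta^2/\tau^2\rceil$ times with noise variance $\sigma^2$, and multiply the average answer by $\Delta$. The resulting variance is at most $\tau^2$, which Proposition~\ref{prop:search} allows. This takes $T'\le\sigma^2\mu^2+Q$ steps. For $\sigma^2\ge\max\{1,Q/\mu^2\}$ we get $\mu_{\mathtt{CLT}}^2\le2T'/\sigma^2\le4\mu^2$.

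Next we make the protocol finite. The queries are bounded uniformly in $S$ and the seed. Thus, for large $W$, all answers lie in $[-W,W)$ with probability at least $1-\beta/4$. Every decision is determined by the signs of finitely many nonconstant affine forms in the answers of the current stage. Given the earlier stages, each form is Gaussian with a fixed positive variance. Rounding the answers to a fine enough grid therefore changes some decision with probability at most $\beta/4$, uniformly in $S$ and the seed.

For each seed we now have a finite decision tree of depth $T'$. An internal node $a$ carries a query $q_a$ of sensitivity at most $1$, and its children correspond to a partition of $[-W,W)$ into half-open intervals. Give the internal nodes centers $m_a\in\R$ that are at least $3W$ apart. To a child of $a$ with interval $J$, assign the region $m_a+J$. To the root, assign a further interval disjoint from all of these, and take $\theta_0$ in it. Define
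\[
L'(\theta;S)=\theta-m_a-q_a(S)\quad\text{on the region of each internal node }a,
\]
set $L'=0$ elsewhere, and integrate to obtain $L$. If $\theta_t$ lies in the region of $a$, then $\theta_{t+1}=m_a+q_a(S)+\cN(0,\sigma^2)$. So the iteration follows the tree as long as the answers lie in $[-W,W)$, and $\theta_{T'}$ identifies the leaf.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:laplace}}

These proofs use Theorems~\ref{thm:selG}(b) and~\ref{thm:selL}(b), which are established independently in Appendices~\ref{app:prior} and~\ref{app:lower}. In both, $M$ is the exponential mechanism for parity selection.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the power of two in $[1/\beta,2/\beta)$. By~\eqref{eq:em}, a protocol that simulates $M$ with error $\beta$ has regret at most $4\log N/\ep$ with probability at least $1-2\beta$. Suppose it has budget $\mu=\ep\sqrt{\log(1/(2\beta))}/112$. Since $\ep\le\beta^2$, we have $\mu\le\beta/60\le1/(30N)$. Theorem~\ref{thm:selG}(b), with $2\beta$ in place of $\beta$, gives a dataset on which the regret exceeds $4\log N/\ep$ with probability greater than $2\beta$. This is a contradiction.
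\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
For the upper bound, run the Laplace version of \NS{} once, with $\Lambda=N$ and $\eta=1/20$. The error is at most $e^{-3}+1/20<1/10$, and $R+1=O(\log\log N)$.

For the lower bound, \eqref{eq:em} shows that a protocol that simulates $M$ with error $1/10$ has regret at most $4\log N/\ep$ with probability at least $4/5$. If it had budget $\lambda=\ep\log\log N/192\le1/(30N)$, this would contradict Theorem~\ref{thm:selL}(b).
\end{proof}

\section{Omitted Details in Section~\ref{sec:results}}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:selG}(a) and~\ref{thm:selL}(a)]
We begin with expected regret. Let $\ep_1=c\mu$ in the Gaussian case and $\ep_1=c\lambda/\log\log N$ in the Laplace case. Put $\ep_j=\ep_1/j^2$ and $\tau_j=2\log(20N)/\ep_j$.

In round $j=1,\dots,\lceil2\log_2N\rceil$, run \NS{} with $\eta=1/20$ on the exponential mechanism with parameter $\ep_j$. If it returns a candidate, query the regret of that candidate, which has sensitivity at most $2$, with noise $\zeta_j$ of scale $1/\ep_j$. Stop and output the candidate if the answer is at most $2\tau_j$. For small $c$, all these rounds together have budget at most $\mu/2$ or $\lambda/2$, respectively. If no round stops, query all $N$ scores with noise of scale $2N/\mu$ or $2N/\lambda$, and output the candidate with the largest answer. This fits in the remaining budget.

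By Proposition~\ref{prop:search} and~\eqref{eq:em}, round $j$ returns a candidate of regret at most $\tau_j$ with probability at least $0.85$. Also $\PP(\zeta_j>\tau_j)\le0.01$. So each round that is reached stops with probability at least $1/2$. A candidate accepted in round $j$ has regret at most $2\tau_j+|\zeta_j|$, and $\E|\zeta_j|\le\tau_j$. The rounds therefore contribute at most
\[
\sum_{j\ge1}2^{1-j}\cdot3\tau_j=O(\log N/\ep_1)
\]
to the expected regret. The last step is reached with probability at most $N^{-2}$. Its regret is at most twice the largest absolute noise, so it contributes at most $4/\mu$ or $4/\lambda$.

Now consider confidence $1-\beta$. If $\beta\ge1/N$, apply Theorem~\ref{thm:main} with error $\beta/2$ to the exponential mechanism with $\ep=c\mu/\sqrt{\log(4/\beta)}$, and use~\eqref{eq:em} with $\beta/2$.

If $\beta<1/N$, use the binary search of~\cite{Steinke}, of depth $k=\lceil\log_2N\rceil$. At each level it queries the difference between the maximum scores of two halves of the remaining candidates, with noise $\zeta_j\sim\cN(0,4k/\mu^2)$, and keeps the half that appears better. The best remaining score drops by at most $|\zeta_j|$. By Gaussian concentration, with probability at least $1-\beta$ the regret is at most
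\[
\sqrt k\,\|\zeta\|_2\le\frac{2k}{\mu}\Big(\sqrt k+\sqrt{2\log(1/\beta)}\Big)=O\Big(\frac{\log N\sqrt{\log(1/\beta)}}{\mu}\Big).\qedhere
\]
\end{proof}

\subsection{A Hard Distribution over Datasets}\label{app:prior}

Let $N=2^k$ and $s\ge12N$. Let $H$ be the $N\times N$ matrix with entries $(-1)^{x\cdot y}$, so that $H=H^\top$ and $H^2=NI$. Draw $V\in\R^N$ with independent coordinates of density $e^{-|v|/s}/(2s)$, and draw $U$ uniformly from $[0,1)^N$, independently. Set
\[
A=HV/N,\qquad a=\lfloor A+U\rfloor\in\mathbb Z^N .
\]
Let $S=S(a)$ contain $|a_x|$ copies of the record $(x,\operatorname{sign}a_x)$ for each $x$. Changing one coordinate of $a$ by one gives a neighboring dataset. The vector of parity scores is $Ha$, and $HA=V$, so
\begin{equation}\label{eq:round}
|v_y(S)-V_y|\le N\quad\text{for all }y.
\end{equation}
Let $\pi$ be the joint law of $(V,S)$.

\begin{lemma}\label{lem:prior}
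For every query $q$ with values in any $\R^m$,
\begin{equation}\label{eq:var}
\E_\pi\|q(S)-\E_\pi q\|_2^2\le5s^2\Delta_2(q)^2 .
\end{equation}
For every real function $f$ of $S$ with sensitivity at most $\Delta$, and every law $\pi'$ of $(V,S)$,
\begin{equation}\label{eq:transport}
\E_{\pi'}f\le\E_\pi f+2s\Delta\big(1+\KL(\pi'\|\pi)\big).
\end{equation}
\end{lemma}

\begin{proof}
We use the Poincar\'e inequality for the product Laplace law~\cite{BL}: for every locally Lipschitz, square-integrable $g:\R^N\to\R$,
\begin{equation}\label{eq:poincare}
\Var\,g(V)\le4s^2\,\E\|\nabla g(V)\|_2^2 .
\end{equation}

To prove~\eqref{eq:var}, assume $\Delta_2(q)=1$ and let $\tilde q=\E[q(S)\mid V]$. As a function of $A$, this is the piecewise multilinear interpolation of $a\mapsto q(S(a))$. Each partial derivative $\partial\tilde q/\partial A_x$ is an average of differences of $q$ between neighbors, so it has norm at most $1$. Since $H/\sqrt N$ is orthogonal, the Jacobian with respect to $V$ satisfies, almost everywhere,
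\begin{equation}\label{eq:jac}
\|D_V\tilde q\|_{\mathrm F}^2=\frac1N\sum_x\Big\|\frac{\partial\tilde q}{\partial A_x}\Big\|_2^2\le1 .
\end{equation}
Summing~\eqref{eq:poincare} over the coordinates of $\tilde q$ gives $\E\|\tilde q-\E\tilde q\|_2^2\le4s^2$. Given $V$, the $a_x$ are independent and each takes at most two consecutive values. The Efron--Stein inequality gives $\E\|q-\tilde q\|_2^2\le N/4\le s^2$. Adding the two bounds proves~\eqref{eq:var}.

To prove~\eqref{eq:transport}, assume $\Delta=1$ and $\E_\pi f=0$. By~\eqref{eq:jac}, $\tilde f=\E[f\mid V]$ is $1$-Lipschitz in $V$, so $\phi(\theta)=\E e^{\theta\tilde f}$ is finite for $|\theta|<1/s$. We follow the argument of~\cite{AS}. Applying~\eqref{eq:poincare} to $e^{\theta\tilde f/2}$ gives
\[
\phi(\theta)\le\phi(\theta/2)^2/(1-s^2\theta^2).
\]
Iterate this from $\theta=1/(2s)$. Since $\E\tilde f=0$, we have $\phi(\theta/2^j)^{2^j}\to1$, and hence
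\[
\log\phi\big(1/(2s)\big)\le-\sum_{j\ge0}2^j\log(1-4^{-j-1})\le\sum_{j\ge0}2^j\cdot\tfrac43\,4^{-j-1}=\tfrac23 .
\]
Given $V$, the bounded differences inequality yields $\E[e^{\theta(f-\tilde f)}\mid V]\le e^{\theta^2N/8}\le e^{1/3}$. Thus $\log\E_\pi e^{f/(2s)}\le1$. The entropy inequality $\E_{\pi'}g\le\KL(\pi'\|\pi)+\log\E_\pi e^g$, with $g=f/(2s)$, completes the proof.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

We use the following consequence of data processing: for any two laws $P,P'$ and any event $E$,
\begin{equation}\label{eq:binary}
\KL(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2 .
\end{equation}
The \emph{transcript} of a protocol consists of its seed and its answers. We write $\hat y$ for the selected candidate.

\begin{proof}[Proof of Theorem~\ref{thm:selG}(b)]
Take $s=\sqrt{\log(1/\beta)}/(7\mu)$. The assumptions on $\beta$ and $\mu$ give $s\ge12N$. Let $\PP$ be the joint law of $(V,S)\sim\pi$ and the transcript of the protocol on $S$. Let $\QQ$ be the law obtained when each query $q_t$ is instead answered by $\E_\pi q_t+\cN(0,I)$. Under $\QQ$, the transcript is independent of $(V,S)$. The chain rule and~\eqref{eq:var} give
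\begin{equation}\label{eq:reverse}
\KL(\QQ\|\PP)=\frac12\,\E_\QQ\sum_t\|q_t(S)-\E_\pi q_t\|_2^2\le\frac52s^2\mu^2<\frac1{16}\log\frac1\beta .
\end{equation}
The order of the arguments matters here. Under $\QQ$, the dataset still has law $\pi$ given the adaptively chosen query, so~\eqref{eq:var} applies in every round.

Let $E$ be the event that the regret exceeds $\frac s4\log N$, which is the threshold in the theorem. Since $\frac s4\log N>2N$, inequality~\eqref{eq:round} shows that $E$ occurs whenever $V_{\hat y}\le0$ and some other coordinate of $V$ is at least $\frac s2\log N$. Each coordinate is at least $\frac s2\log N$ with probability $1/(2\sqrt N)$. By independence,
\[
\QQ(E)\ge\frac12\Big(1-e^{-(N-1)/(2\sqrt N)}\Big)\ge\frac18 .
\]
If $\PP(E)\le\beta$, then~\eqref{eq:binary} and $\beta\le2^{-16}$ give
\[
\KL(\QQ\|\PP)\ge\frac18\log\frac1\beta-\log2\ge\frac1{16}\log\frac1\beta,
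\]
contradicting~\eqref{eq:reverse}. So $\PP(E)>\beta$, and the same holds for some fixed dataset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selL}(b)]
Take $s=\log\log N/(6\lambda)$, which is at least $12N$ for large $N$. Run the protocol on $(V,S)\sim\pi$. Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. Let $\pi_t$ be the posterior law of $(V,S)$ given $\mathcal F_t$, and put $J_t=\KL(\pi_t\|\pi)$, so that $J_0=0$. Write $\lambda_t=\Delta_1(q_t)$, which is $\mathcal F_{t-1}$-measurable.

The divergence between two standard Laplace laws whose centers differ by $u$ is $\psi(u)=|u|+e^{-|u|}-1$. This function is $1$-Lipschitz and at most $u^2/2$. Given $\mathcal F_{t-1}$, define
\[
f_t(S)=\sum_j\psi\big(q_{t,j}(S)-\E_\pi q_{t,j}\big).
\]
It has sensitivity at most $\lambda_t$. Since $\Delta_2(q_t)\le\lambda_t$, inequality~\eqref{eq:var} gives $\E_\pi f_t\le\frac52s^2\lambda_t^2$.

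The increment $\E[J_t\mid\mathcal F_{t-1}]-J_{t-1}$ is the mutual information between $(V,S)\sim\pi_{t-1}$ and the next answer. Mutual information is at most the average divergence of the conditional laws from any fixed law. Choosing the Laplace law centered at $\E_\pi q_t$ bounds the increment by $\E_{\pi_{t-1}}f_t$. By~\eqref{eq:transport},
\[
\E[1+J_t\mid\mathcal F_{t-1}]\le(1+J_{t-1})\Big(1+2s\lambda_t+\frac52s^2\lambda_t^2\Big)\le(1+J_{t-1})\,e^{3s\lambda_t}.
\]
Hence $(1+J_t)\exp(-3s\sum_{u\le t}\lambda_u)$ is a supermartingale that starts at $1$. Since $\sum_t\lambda_t\le\lambda$, the mutual information $\mathcal I$ between $(V,S)$ and the transcript satisfies
\begin{equation}\label{eq:info}
1+\mathcal I\le e^{3s\lambda}=\sqrt{\log N}.
\end{equation}

Suppose that, on every dataset, the regret is at most $\frac s8\log N$ with probability at least $1/2$. We have $\max_yV_y\ge\frac s2\log N$ except with probability $e^{-\sqrt N/2}\le1/4$. By~\eqref{eq:round}, with probability at least $1/4$,
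\[
V_{\hat y}\ge\frac{3s}8\log N-2N\ge\frac s4\log N .
\]
If the transcript were independent of $V$, the event $V_{\hat y}\ge\frac s4\log N$ would have probability $\frac12N^{-1/4}$. By~\eqref{eq:binary}, $\mathcal I\ge\frac1{16}\log N-\log2$. This contradicts~\eqref{eq:info} for large $N$. Since $\frac s8\log N$ is the threshold in the theorem, the proof is complete.
\end{proof}

\end{document}
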